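# Robust shortest paths with time windows beyond budgeted uncertainty: hardness for ellipsoids and a dichotomy for symmetric submodular sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pessoa, Di Puglia Pugliese, Guerriero and Poss solve the robust shortest path problem with time windows in pseudo-polynomial time when the budget of uncertainty is fixed. We ask to which other uncertainty sets their result extends. We prove that the problem is strongly $\mathcal{NP}$-hard for axis-parallel ellipsoids of any fixed positive rational radius, even on series-parallel graphs whose arcs are all identical. The same holds for every symmetric family of sets that respects the peak values, guarantees a violation probability of at most some $\epsilon<1/2$, and allows a total deviation of $O(n^{1-\alpha})$ on $n$ arcs, where $\alpha>0$. We then classify the symmetric families whose support function is submodular and independent of the size of the graph. Unless $\mathrm{FPT}=\mathrm{W}[1]$, such a family admits a pseudo-polynomial algorithm if and only if the largest total deviation on $k$ arcs is eventually an affine function of $k$. The general statements assume that values of the support function can be compared in pseudo-polynomial time.

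**Keywords:** Constrained shortest path, Time windows, Robust optimization, Ellipsoidal uncertainty, Complexity dichotomy.

## 1 Introduction

Consider a digraph $G=(N,A)$ with origin $o$, destination $d$ and arc costs $\kappa\ge 0$. Each node $v$ has a time window $[\underline b_v,\overline b_v]$ with nonnegative integer ends. Given travel times $r$, the arrival times along a path $p=(p_0,\dots,p_\ell)$ are

$$t_0=\underline b_{p_0},\qquad t_j=\max(\underline b_{p_j},\;t_{j-1}+r_{p_{j-1}p_j}).\tag{1}$$

The travel times are uncertain. Arc $a$ has a nominal time $\overline r_a\in\mathbb Z_+$ and a deviation $\hat r_a\in\mathbb Z_+$, and

$$r_a=\overline r_a+\xi_a\hat r_a,\qquad \xi\in Z_n,\quad n=|A|,$$

where $Z=(Z_n)_{n\ge1}$ is a prescribed family of sets. A path is feasible if $t_j\le\overline b_{p_j}$ for every $j$ and every $\xi\in Z_n$. Problem $Z$-$TWSP$ asks for a cheapest feasible path from $o$ to $d$.

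Pessoa et al. [15] study the budgeted set $Z_n=\{\xi\in[0,1]^n:\sum_a\xi_a\le\Gamma\}$ of Bertsimas and Sim [5]. They give a label-setting algorithm that is pseudo-polynomial for fixed $\Gamma$, and they prove strong $\mathcal{NP}$-hardness when $\Gamma$ is part of the input. They also single out two desirable properties of an uncertainty set.

**Complexity.** The robust problem should remain pseudo-polynomial.

**Probabilistic guarantee.** A robust linear inequality should hold with high probability under independent random deviations.

A budgeted set offers the second property only if $\Gamma$ grows with the instance, and then the algorithm of [15] loses the first. One may hope that another set does better. The natural candidate is the ellipsoid [2], whose radius need not grow. Moreover, the hard instances of [15] have $\underline b=0$, and such instances are easy for ellipsoids (Remark 1). We show that this hope fails, and we determine how far the positive result of [15] extends within a large class of sets.

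The recursion over $\Gamma+1$ arrival times used in [15] also appears in robust vehicle routing [1, 13]. Uncertainty sets defined by general norms, and their guarantees, are studied in [3, 4], and several sets are compared in [6] for shortest paths with uncertain costs. Dinh et al. [7] prove strong $\mathcal{NP}$-hardness of a pricing problem with a chance-constrained capacity, and [9] studies the parameterized complexity of scheduling under budgeted uncertainty. Theorem 1 of [15] gives hardness for sets listed in the input, which says nothing about a prescribed family. We know of no earlier proof of strong $\mathcal{NP}$-hardness for time windows under axis-parallel ellipsoids, and of no classification of uncertainty sets for this problem.

**Contributions and structure of the paper.** The *profile* of a family, defined in Section 2, is the largest total deviation that it can place on $k$ arcs. Under the computability assumptions of that section, we obtain the following results.

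1. Section 3 gives lower bounds that depend only on the profile. They cover ellipsoids and $p$-norm balls. They also show that, for symmetric subsets of $[0,1]^n$, the two properties above are incompatible with a total deviation of $O(n^{1-\alpha})$, unless $\mathcal P=\mathcal{NP}$.
2. Section 4 gives a pseudo-polynomial algorithm for every symmetric family that is submodular, does not depend on the size of the graph, and has an eventually affine profile.
3. Section 5 concludes that the condition on the profile is also necessary in this class, unless $\mathrm{FPT}=\mathrm{W}[1]$. An example shows that submodularity cannot be dropped.

Several ideas come from earlier work. A worst case that slides along the path already appears in the reduction of [15]. There it is moved by increasing deviations, and here by the windows. Transmitting values through inequalities is the idea of Grid Tiling with $\le$ [12]. The monotone sequence of maximizers in Section 4 is classical in dynamic programming [11]. Classifying problems under $\mathrm{FPT}\ne\mathrm{W}[1]$ follows the example of Grohe [10].

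## 2 Uncertainty sets

### 2.1 Symmetric families and their profiles

Throughout, a *family* consists of nonempty compact sets $Z_n\subset\mathbb R^n_+$ that are invariant under permutations of the coordinates. The family is fixed and is not part of the input. For $x\ge0$, let

$$f_n(x)=\max_{\xi\in Z_n}\ \xi^\top x,\qquad \varphi_n(k)=f_n(\mathbf 1^k),$$

where $\mathbf 1^k$ consists of $k$ ones and short vectors are padded with zeros. Function $f_n$ is symmetric, nondecreasing, positively homogeneous and subadditive. Hence the *profile* $\varphi_n$ is nondecreasing, with $\varphi_n(0)=0$ and $\varphi_n(k)\le k\varphi_n(1)$.

We use three further properties, each only where stated.

- The family is *consistent* if $f_{n+1}(x,0)=f_n(x)$ for all $n$ and $x$. We then write $f$ and $\varphi$.
- A consistent family is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Norms with this property are studied in [14].
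- The family is *effective* if $f_n(x)\le f_n(y)+q$ can be decided in polynomial time for integer $n,x,y,q$ written in unary. It has an *effective profile* if this holds for $x=R\mathbf 1^k$ and $y=R\mathbf 1^l$.

The following families are consistent and submodular (see Appendix A).

**Norm balls.** Let $Z_n=\{\xi\ge0:\|\xi\|_p\le\Omega\}$, with $1<p<\infty$ and $\Omega>0$. Then $\varphi(k)=\Omega k^{1-1/p}$. The case $p=2$ is the axis-parallel ellipsoid.

**Convex budgets.** Let $Z_n=\{\xi\in[0,1]^n:\sum_a\psi(\xi_a)\le\Gamma\}$, where $\Gamma>0$ is fixed and $\psi$ is a convex increasing bijection of $[0,1]$. Then $\varphi(k)=k\psi^{-1}(\Gamma/k)$ for $k\ge\Gamma$. The choice $\psi(\xi)=\xi$ gives the budgeted set, and $\psi(\xi)=\xi^2$ gives the intersection of a ball with the box [2].

**Ordered sets.** Let $Z_n$ consist of the permutations of $(\omega_1,\dots,\omega_n)$, for a fixed sequence $\omega_1\ge\omega_2\ge\dots\ge0$. Then $f(x)=\sum_i\omega_ix_{[i]}$, where $x_{[i]}$ is the $i$-th largest entry of $x$.

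### 2.2 Subpath inequalities

For positions $0\le i\le j\le\ell$ on a path $p$, let $\overline r(i,j)$ be the total nominal time between $p_i$ and $p_j$, and let $\hat r(i,j)$ be the vector of deviations of these $j-i$ arcs. Define

$$T(i,j)=\underline b_{p_i}+\overline r(i,j)+f_n(\hat r(i,j)).$$

Unrolling (1) expresses $t_j$ as the maximum, over $i\le j$, of $\underline b_{p_i}$ plus the travel time from $p_i$ to $p_j$. This maximum commutes with the maximum over $\xi$. Therefore $p$ is feasible if and only if

$$T(i,j)\le\overline b_{p_j},\qquad 0\le i\le j\le\ell.\tag{2}$$

## 3 Complexity of $Z$-$TWSP$

Call an instance *uniform* if its graph is acyclic and series-parallel, all costs are zero, and all arcs have the same nominal time and the same deviation.

**Theorem 1.** *Let $Z$ have an effective profile. Suppose that one of the following holds for some constants $C\ge1$ and $\alpha>0$.*

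*(a) For all $1\le k\le n$, we have $\varphi_n(1)\le C$, $\ \varphi_n(k)\ge k^\alpha/C$ and $\varphi_n(n)\le Cn^{1-\alpha}$.*

*(b) $Z$ is consistent, $\varphi$ is concave, and $2\varphi(k)-\varphi(k-1)-\varphi(k+1)\ge k^{-C}$ for all $k\ge C$.*

*Then $Z$-$TWSP$ is strongly $\mathcal{NP}$-hard, even on uniform instances.*

**Theorem 2.** *Let $Z$ be consistent and have an effective profile. Suppose that one of the following holds.*

*(a) $\varphi(k)=o(k)$ and $\varphi$ is not eventually constant.*

*(b) $\varphi$ is concave and not eventually affine.*

*Then $Z$-$TWSP$ has no pseudo-polynomial algorithm, even on uniform instances, unless $\mathrm{FPT}=\mathrm{W}[1]$.*

Both proofs choose windows for which (2) is automatically satisfied except when $j-i$ equals one prescribed length $k$. The remaining inequalities carry information from each position of the path to the position $k$ arcs later.

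### 3.1 Isolating a length

We say that positive integers $(R,S)$ *isolate $k$ up to $\ell$* if

$$R\varphi_n(l)-Sl\le R\varphi_n(k)-Sk-1\qquad\text{for all } l\in\{0,\dots,\ell\}\setminus\{k\}.\tag{3}$$

**Lemma 1.** *Suppose that $k$ maximizes $\varphi_n(l)-\theta l$ over $l\in\{0,\dots,\ell\}$ for every $\theta$ in a closed interval $J\subset\mathbb R_+$ of length at least $3/R$. Then $(R,S)$ isolates $k$ up to $\ell$ for some integer $S\le R\max J$.*

*Proof.* Choose $S$ so that $(S-1)/R$ and $(S+1)/R$ belong to $J$. Use the first slope when $l>k$ and the second when $l<k$. In both cases,
$$R\varphi_n(l)-Sl\le R\varphi_n(k)-Sk-|l-k|.\qquad\square$$

If $\varphi$ is concave, then $k$ is such a maximizer, for every $\ell\ge k$, on the interval

$$J=[\varphi(k+1)-\varphi(k),\ \varphi(k)-\varphi(k-1)].\tag{4}$$

### 3.2 Reduction from the independent set problem

INDEPENDENT SET ($IS$)

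**Input:** A graph $H$ with vertices $1,\dots,Q$, and an integer $h$ with $2\le h\le Q$.

**Question:** Does $H$ have $h$ pairwise non-adjacent vertices?

This problem is $\mathcal{NP}$-complete, and it is W[1]-complete with parameter $h$ [8]. We may assume that $H$ is not complete.

Let $m=h(h-1)/2$. Reversing a list of $h$ items by bubble sort takes $m$ exchanges of neighboring slots and exchanges every pair of items once. Say that the $g$-th exchange concerns slots $c_g$ and $c_g+1$.

**The graph.** Fix $k\ge3h$. In the graph below, all paths from $o$ to a given node have the same number of arcs, called the *position* of the node. Each node carries two numbers $\mathrm{in},\mathrm{out}\in\{0,\dots,Q\}$. A node is *neutral* if $(\mathrm{in},\mathrm{out})=(Q,0)$.

The graph is a series of $m$ *rounds*. Round $g$ occupies positions $(g-1)k,\dots,gk$, which we call its offsets $0,\dots,k$. For $c=1,\dots,h$, *slot* $c$ consists of offsets $3c-2$ and $3c-1$. Nodes at all other offsets are neutral. A path *reads $u$ and writes $v$* in a slot if its two nodes there carry $(\mathrm{in},\mathrm{out})=(u,v)$ and $(Q-u,Q-v)$, in this order.

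Round $g$ is the series composition, in order of offsets, of the following pieces.

- For each $c\notin\{c_g,c_g+1\}$, there are $Q$ parallel paths of three arcs from offset $3c-3$ to offset $3c$. The $v$-th path reads and writes $v$ in slot $c$.
- For $c=c_g$, there are parallel paths of six arcs from offset $3c-3$ to offset $3c+3$, one for each ordered pair $(u,v)$ of distinct non-adjacent vertices of $H$. This path reads $u$ and writes $v$ in slot $c$, and it reads $v$ and writes $u$ in slot $c+1$.
- A single path leads from offset $3h$ to offset $k$.

The rounds contain at most $h^2(9Q^2+k)$ arcs in total. They may be followed by a *tail*, which is a single path of neutral nodes. The last node is $d$. Let $n$ be the total number of arcs and $\ell$ the position of $d$.

**The data.** Suppose that $(R,S)$ isolates $k$ up to $\ell$. Give every arc $\overline r_a=\hat r_a=QR$, and put $D=\lceil QR\varphi_n(k)\rceil-QSk$. A node at position $t$ receives the window

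$$\underline b=Q(R+S)\,t+\mathrm{out},\qquad \overline b=Q(R+S)\,t+D+\mathrm{in}.\tag{5}$$

Inequality (3) with $l=0$ gives $D\ge Q$, so the windows are nonempty. The instance is uniform.

**Lemma 2.** *The instance has a feasible path if and only if $H$ has an independent set of size $h$.*

*Proof.* Consider a path from $o$ to $d$, and let $\mathrm{in}_t,\mathrm{out}_t$ be the numbers at its position $t$. With $l=j-i$, substituting (5) into (2) gives

$$\mathrm{out}_i-\mathrm{in}_j\le D+QSl-QR\varphi_n(l).\tag{6}$$

For $l\ne k$, the right-hand side is at least $Q$ by (3), so (6) holds. For $l=k$, it lies in $[0,1)$. Hence the path is feasible if and only if $\mathrm{out}_t\le\mathrm{in}_{t+k}$ for all $t\le\ell-k$.

This condition is void if either node is neutral. It therefore only relates a slot to the same slot of the next round. If the former writes $v$ and the latter reads $u$, it states that $v\le u$ and $Q-v\le Q-u$, that is, $u=v$.

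Thus a path is feasible exactly when each round after the first reads the list written by the previous one. The list $(v_1,\dots,v_h)$ read in the first round then undergoes the $m$ exchanges. An exchange is possible if and only if its two entries are distinct and non-adjacent. Since every pair is exchanged, a list extends to a feasible path if and only if it enumerates an independent set of size $h$. $\square$

*Proof of Theorem 1.* We may assume that $C$ and $1/\alpha$ are integers.

In case (a), set
$$l_0=(C(3Ch+2))^{1/\alpha},\qquad n=(4Ch^2l_0)^{1/\alpha}+18h^2Q^2,\qquad R=6l_0n.$$
Let $\theta\in[1/(2l_0),1/l_0]$, and let $k$ maximize $\varphi_n(l)-\theta l$ over $l\in\{0,\dots,n\}$. The maximum is at least $\varphi_n(l_0)-1\ge3Ch+1$. Since $\varphi_n(k)\le Ck$, we obtain $k>3h$. Since $\theta k\le\varphi_n(k)\le Cn^{1-\alpha}$, we also obtain
$$k\le2l_0Cn^{1-\alpha}\le \frac{n}{2h^2}.$$

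The slopes for which a given $k$ is a maximizer form a closed interval, and at most $n$ such intervals cover $[1/(2l_0),1/l_0]$. One of them meets this range in an interval of length at least $1/(2l_0n)=3/R$. By Lemma 1, there exist $k\in[3h,n/(2h^2)]$ and $S\le R$ such that $(R,S)$ isolates $k$ up to $n$.

The rounds contain at most $h^2(9Q^2+k)\le n$ arcs. We choose the tail so that the graph has exactly $n$ arcs.

In case (b), take $k=\max(3h,C)$, $R=3k^C$ and no tail. Lemma 1 with interval (4) provides $S\le R\varphi(1)$.

In both cases all numbers are polynomial in $Q$. As the profile is effective, exhaustive search finds $k$, $S$ and $D$ in polynomial time. Lemma 2 completes the proof. $\square$

*Proof of Theorem 2.* We claim that for every $h$, some pair $(R,S)$ isolates some $k\ge3h$ up to $mk$.

In case (b), interval (4) has positive length for infinitely many $k$. Lemma 1 applies with $R$ large enough.

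In case (a), choose $l_0$ with $\varphi(l_0)>\varphi(3h)$, and put $\theta_0=(\varphi(l_0)-\varphi(3h))/(2l_0)$. Let $\theta$ range over $[\theta_0/2,\theta_0]$. Because $\varphi(l)=o(l)$, the maximizers of $\varphi(l)-\theta l$ over $\mathbb Z_+$ exist and lie in one finite set. They all exceed $3h$, because $\varphi(l_0)-\theta l_0>\varphi(3h)$. One of them is a maximizer on an interval of positive length, and Lemma 1 applies again.

Given $h$, enumerate the triples $(k,R,S)$ with $k\ge 3h$ until one satisfies (3) for $\ell=mk$. This takes a time that depends only on $h$. The instance built without a tail has size and numbers bounded by $F(h)Q^2$, for a computable function $F$. By Lemma 2, a pseudo-polynomial algorithm would solve $IS$ in time $(F(h)Q)^{O(1)}$, after the enumeration. This implies $\mathrm{FPT}=\mathrm{W}[1]$. $\square$

### 3.3 Ellipsoids and probabilistic guarantees

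**Corollary 1.** *$Z$-$TWSP$ is strongly $\mathcal{NP}$-hard on uniform instances for each of the following families, all parameters being fixed rationals:*

1. *norm balls with $p>1$ and $\Omega>0$, and their intersections with $[0,1]^n$;*
2. *budgeted sets with $\Gamma=\lceil n^\beta\rceil$, where $0<\beta<1$;*
3. *convex budgets with $\Gamma=1$ and $\psi(\xi)=(1-\delta)\xi/(1-\delta\xi)$, where $0<\delta<1$.*

*Proof.* In the first two items the profiles are $\Omega k^{1-1/p}$, $\min(k,\Omega k^{1-1/p})$ and $\min(k,\Gamma)$. They satisfy condition (a) of Theorem 1.

In the third, $\varphi(k)=k/((1-\delta)k+\delta)$ is concave, and $2\varphi(k)-\varphi(k-1)-\varphi(k+1)\ge2\delta(1-\delta)/k^3$. So condition (b) holds.

All these profiles are effective, since the comparisons involve algebraic numbers of bounded degree. $\square$

For $\delta=0$, the third family is the budgeted set with $\Gamma=1$. Thus an arbitrarily small curvature of the budget constraint turns a pseudo-polynomial case of [15] into a strongly $\mathcal{NP}$-hard one.

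**Remark 1.** *If $\underline b=0$, only the inequalities (2) with $i=0$ matter. For an ellipsoid they depend only on $\sum\overline r_a$ and $\sum\hat r_a^2$, so the usual dynamic program with these two resources is pseudo-polynomial. For ellipsoids, hardness therefore requires waiting, whereas the reduction of [15] uses none.*

Say that $Z$ has *guarantee* $\epsilon$ if $P(\eta^\top x>f_n(x))\le\epsilon$ for all $n$, all $x\ge0$, and all independent random variables $\eta_a$ symmetrically distributed in $[-1,1]$. This is the guarantee considered in [5, 15].

**Corollary 2.** *Let $Z_n\subseteq[0,1]^n$ define a family with an effective profile and a guarantee $\epsilon<1/2$.*

1. *If $\varphi_n(n)=O(n^{1-\alpha})$ for some $\alpha>0$, then $Z$-$TWSP$ is strongly $\mathcal{NP}$-hard.*
2. *If $Z$ is consistent and $\varphi(n)=o(n)$, then $Z$-$TWSP$ has no pseudo-polynomial algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$.*

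*Proof.* Take $x=\mathbf 1^k$ and let the $\eta_a$ be uniform signs. For $k=1$, the guarantee forces $\varphi_n(1)=1$. For large $k$, the central limit theorem gives $\varphi_n(k)\ge c\sqrt k$, where $c>0$ and the threshold on $k$ depend only on $\epsilon$. As $\varphi_n(k)\ge1$, this bound holds for all $1\le k\le n$ after decreasing $c$. Apply Theorems 1(a) and 2(a). $\square$

## 4 Labeling algorithm

**Theorem 3.** *Let $Z$ be consistent, submodular and effective. Suppose that $\varphi(k+1)-\varphi(k)=\lambda$ for all $k\ge K$, where $K\ge1$. Then $Z$-$TWSP$ can be solved in pseudo-polynomial time on arbitrary digraphs. The algorithm uses $(|N||A|M)^{O(K^2)}$ arithmetic operations and comparisons of values of $f$, where $M=2+\max_a\max(\overline r_a,\hat r_a)$.*

We assume these hypotheses throughout the section. Function $f$ may be nonlinear in the largest entries of its argument, so the recursion of [15] is not available. Instead, we show that every feasible path has a certificate of feasibility that can be checked while remembering only $O(K)$ positions.

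### 4.1 Marginal deviations

Write $(x,z)$ for the concatenation of two vectors. Submodularity, applied to $(x',0)$ and $(x,z)$, gives

$$f(x',z)-f(x')\le f(x,z)-f(x)\qquad\text{whenever }x\le x'.\tag{7}$$

Consequently,

$$\text{for } i\le i',\quad T(i,j)-T(i',j)\ \text{ is nonincreasing in } j\ge i'.\tag{8}$$

**Lemma 3.** *For all $x,z\ge0$, we have $f(x,z)-f(x)\ge\lambda\|z\|_1$. Equality holds if at least $K$ entries of $x$ are greater than or equal to $\max z$.*

*Proof.* Adding the entries of $z$ one at a time, we may assume that $z$ is a single number. By (7) and monotonicity, for every integer $q\ge1$,
$$q\,(f(x,z)-f(x))\ \ge\ f(x,z\mathbf 1^q)-f(x)\ \ge\ z\varphi(q)-f(x).$$
Dividing by $q$ and letting $q\to\infty$ proves the inequality. If $K$ entries of $x$ are at least $z$, then (7) also gives $f(x,z)-f(x)\le z(\varphi(K+1)-\varphi(K))=\lambda z$. $\square$

### 4.2 Certificates

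We apply (2) to walks as well as paths, counting a repeated arc once per traversal. Deleting a closed subwalk preserves (2), by monotonicity of $f$, and does not increase the cost. It thus suffices to find a cheapest walk with fewer than $|N|$ arcs that satisfies (2).

A *certificate* for a walk with $\ell$ arcs consists of integers $w_1,\dots,w_m$ and $e_1,\dots,e_m$ satisfying the conditions below, with the conventions $e_0=-1$ and $w_{m+1}=\infty$. The intended meaning is that $w_s$ maximizes $T(\cdot,j)$ for $e_{s-1}<j\le e_s$.

- **(C0)** $0=w_1<\dots<w_m$ and $e_0<e_1<\dots<e_m=\ell$. Moreover, $w_s\le e_{s-1}+1$ for all $s\le m$, and $w_{s+K+1}>e_s$ whenever $s+K+1\le m$.
- **(C1)** $T(w_s,j)\le\overline b_{p_j}$ for $e_{s-1}<j\le e_s$.
- **(C2)** $T(i,e_s)\le T(w_s,e_s)$ for $w_s\le i\le\min(w_{s+1},e_s)$.
- **(C3)** $T(i,e_s+1)\le T(w_{s+1},e_s+1)$ for $s<m$ and $w_s\le i\le w_{s+1}$.

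**Lemma 4.** *A walk satisfies (2) if and only if it has a certificate.*

*Proof.* Suppose that a certificate exists. Let $e_{s-1}<j\le e_s$ and $i\le j$.

- If $i>w_s$, take $u\ge s$ with $w_u<i\le w_{u+1}$. As $i\le j\le e_u$, (C2) and (8) give $T(i,j)\le T(w_u,j)$.
- If $i<w_s$, take $u<s$ with $w_u\le i<w_{u+1}$. As $j\ge e_u+1$, (C3) and (8) give $T(i,j)\le T(w_{u+1},j)$.

Each step moves the first argument towards $w_s$ without passing it. Repeating it yields $T(i,j)\le T(w_s,j)$, and (C1) gives (2).

Conversely, suppose that (2) holds. Let $w(j)$ be the largest maximizer of $T(\cdot,j)$ over $\{0,\dots,j\}$. By (8), $w(j)$ is nondecreasing in $j$. Let $w_1<\dots<w_m$ be its values, and let $e_s$ be the last $j$ with $w(j)=w_s$. All conditions follow directly, except for $w_{s+K+1}>e_s$.

Assume that $w_{s+K+1}\le e_s$. For $u=s,\dots,s+K$, define
$$X_u=\hat r(w_u,w_{u+1}),\qquad Y_u=\hat r(w_{u+1},e_u),\qquad z_u=\hat r(e_u,e_u+1).$$
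By the definition of $w(\cdot)$, the difference $T(w_u,j)-T(w_{u+1},j)$ is positive at $j=e_u$ and nonpositive at $j=e_u+1$. Together with Lemma 3, this gives
$$f(X_u,Y_u)-f(Y_u)\ >\ f(X_u,Y_u,z_u)-f(Y_u,z_u)\ \ge\ \lambda\|X_u\|_1.$$
Rearranging the strict inequality gives likewise
$$f(Y_u,z_u)-f(Y_u)\ >\ f(X_u,Y_u,z_u)-f(X_u,Y_u)\ \ge\ \lambda z_u.$$
Put $\mu_u=\min(\max X_u,z_u)$. By the equality case of Lemma 3, fewer than $K$ entries of $Y_u$ are at least $\mu_u$.

Now choose $u$ with $\mu_u$ smallest. Vector $Y_u$ contains the blocks $X_v$ for $u<v\le s+K$, which end no later than position $e_s$. It also contains the entries $z_v$ for $s\le v<u$, which lie after position $e_s$. These supply $K$ distinct entries, the one for index $v$ being at least $\mu_v\ge\mu_u$. This is a contradiction. $\square$

### 4.3 Labels

The *summary* of a subwalk is the triple $(\rho,y,\nu)$, where $\rho$ is its nominal time, $y$ lists its $K$ largest deviations (padded with zeros), and $\nu$ is the sum of its other deviations. If $\nu>0$, all entries of $y$ are at least 1, and we consider only triples with this property.

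By Lemma 3, the value of $f$ on the subwalk is $f(y)+\lambda\nu=f(y,\mathbf 1^\nu)$. Hence every inequality in (C1)–(C3) can be tested from nodes and summaries alone. The summary of a concatenation is determined by the summaries of its parts, and we denote this operation by $\oplus$. At most $(|N|M)^2(|A|+1)^K$ summaries need to be considered.

*Proof of Theorem 3.* We try all $\ell<|N|$ and $m\le\ell+1$. Given sequences satisfying (C0) and a *stage* $t\in\{0,\dots,\ell\}$, let $s(t)$ be the largest $s$ with $w_s\le t$. An index $u\in\{1,\dots,m\}$ is *active* at $t$ if $|u-s(t)|\le K+1$. A position $q\in\{0,\dots,\ell\}$ is *marked* at $t$ if $|q-t|\le1$, or if $q\in\{w_u,e_u,e_u+1\}$ for an active $u$. There are $O(K)$ marked positions, and (C0) implies two facts.

**(F1)** *The stages at which $q$ is marked form an interval $I_q$ containing $q$.* Indeed, the stages at which $u$ is active form an interval. By (C0), each position $q\in\{w_u,e_u,e_u+1\}$ satisfies $u\le s(q)\le u+K+1$, so it belongs to that interval. Thus $I_q$ is a union of intervals that all contain $q$.

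**(F2)** *Condition (C1) for $j=t$, and conditions (C2) and (C3) for $i=t$, involve only the constants $e_0,w_{m+1}$, indices active at $t$, and positions marked at $t$.* Indeed, $e_{u-1}<t\le e_u$ implies $s(t)-K\le u\le s(t)$. Also, $w_u\le t\le w_{u+1}$ implies $u\in\{s(t)-1,s(t)\}$.

A *label* of stage $t$ records:

- a value $s(t)$, and a pair $(w_u,e_u)$ for each active index $u$;
- a node for each marked position;
- a summary $\sigma(q,q')$ for all marked positions $q\le q'$;
- if $t<\ell$, an arc, whose cost is the cost of the label (a label of stage $\ell$ costs zero).

Entries that concern future positions are guesses. A label is *admissible* if it passes the following tests.

1. Its pairs satisfy the conditions of (C0) that involve only them, and $w_{s(t)}\le t<w_{s(t)+1}$. Moreover, $s(t)=1$ if $t=0$, and $s(t)=m$ if $t=\ell$.
2. Positions $0$ and $\ell$, when marked, carry $o$ and $d$. The arc joins the nodes at positions $t$ and $t+1$, and its summary is $\sigma(t,t+1)$.
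3. Each $\sigma(q,q)$ is the summary of the empty walk, and $\sigma(q,q'')=\sigma(q,q')\oplus\sigma(q',q'')$ for marked $q\le q'\le q''$.
4. The inequalities listed in (F2) hold for the recorded nodes and summaries.

A label of stage $t+1$ *extends* a label of stage $t$ if $s(t+1)-s(t)\in\{0,1\}$ and the two agree on every pair, node and summary that both record. We compute a cheapest chain of admissible labels from stage $0$ to stage $\ell$, which is a shortest path problem in a layered graph.

By Lemma 4, every walk satisfying (2) yields a chain of the same cost, for its values of $\ell$ and $m$.

Conversely, consider a chain. Since $s(t)$ takes every value from $1$ to $m$, the recorded pairs define two sequences, and every condition of (C0) is tested at some stage. Hence (F1) and (F2) hold. By (F1), each position receives a single node, and each recorded pair of positions receives a single summary. By test 2, the arcs form a walk from $o$ to $d$.

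We show by induction on $q'-q$ that each recorded $\sigma(q,q')$ is the true summary of this walk between $q$ and $q'$. Tests 2 and 3 settle $q'-q\le1$. Otherwise, the intervals $I_q$, $I_{q'}$ and $[q,q']$ intersect pairwise, so they share a stage $t$. One of $t-1,t,t+1$ lies strictly between $q$ and $q'$, and it is marked at $t$. Test 3 and the induction hypothesis prove the claim.

Test 4 therefore establishes (C1)–(C3), and the walk satisfies (2) by Lemma 4.

Finally, the summaries in a label are determined by those between consecutive marked positions. There are thus $(|N||A|M)^{O(K^2)}$ labels, which gives the stated bound. $\square$

## 5 A dichotomy for submodular families

**Theorem 4.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $Z$ be consistent, submodular and effective. Then $Z$-$TWSP$ has a pseudo-polynomial algorithm if and only if $\varphi$ is eventually affine.*

*Proof.* Inequality (7), which uses only submodularity, shows that $\varphi$ is concave. Apply Theorems 2(b) and 3. $\square$

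By Lemma 3, the tractable families are those in which every arc of a subpath, apart from a fixed number with the largest deviations, is charged the same fraction $\lambda$ of its deviation.

**Corollary 3.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. An effective convex budget admits a pseudo-polynomial algorithm if and only if $\psi$ is linear on a neighborhood of $0$. An effective ordered family admits one if and only if $\omega$ is eventually constant.*

*Proof.* For a convex budget, $\varphi(k)/k\to0$, so an eventually affine profile is eventually constant. Since $\psi^{-1}(u)/u$ is nonincreasing, $k\psi^{-1}(\Gamma/k)$ is eventually constant exactly when $\psi^{-1}$ is linear near $0$. For an ordered family, $\varphi(k)-\varphi(k-1)=\omega_k$. $\square$

**Remark 2.** *In Corollary 2, $o(n)$ cannot be replaced by $\lambda n+O(1)$ for any $\lambda>0$. For rational $\lambda\in(0,1)$, take the ordered family with $\omega_1=\dots=\omega_K=1$ and $\omega_i=\lambda$ for $i>K$. Theorem 3 applies to it. With $y_a=\min(x_a,x_{[K]})$, we have*
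$$f(x)=\|x-y\|_1+\lambda\|y\|_1+(1-\lambda)Kx_{[K]}\ \ge\ \|x-y\|_1+2\sqrt{\lambda(1-\lambda)K}\,\|y\|_2.$$
*Hoeffding's inequality then gives the guarantee $e^{-2\lambda(1-\lambda)K}$, which is arbitrarily small for large $K$.*

Without submodularity, the profile no longer determines the complexity. The next result is proved in Appendix B.

**Proposition 1.** *There are two consistent effective families with the same profile such that $Z$-$TWSP$ is pseudo-polynomial for one and strongly $\mathcal{NP}$-hard for the other.*

## 6 Concluding remarks

Among consistent, submodular and effective families, the pseudo-polynomial result of [15] extends to eventually affine profiles, and no further unless $\mathrm{FPT}=\mathrm{W}[1]$. In particular, replacing the budgeted set by an ellipsoid does not avoid strong $\mathcal{NP}$-hardness, even when all arcs are identical.

We leave two questions open. The first is the classification of families that are not submodular, which by Proposition 1 needs a finer invariant than the profile. The second is whether the exponent $O(K^2)$ in Theorem 3 can be lowered to $O(K)$, as it can for budgeted sets.

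## A Submodularity of the examples

Consistency is immediate in all three cases. For submodularity we use the partial minimization argument of [16].

For a convex budget, Lagrangian duality gives
$$f(x)=\inf_{\mu>0}L(x,\mu),\qquad L(x,\mu)=\Gamma\mu+\sum_a\mu\,\psi^*(x_a/\mu),$$
where $\psi^*(v)=\max_{0\le\xi\le1}(v\xi-\psi(\xi))$ is convex. For $v\le v'$, the difference
$$\mu\psi^*(v'/\mu)-\mu\psi^*(v/\mu)=\int_v^{v'}(\psi^*)'(u/\mu)\,du$$
is nonincreasing in $\mu$. Comparing coordinate by coordinate, we obtain
$$L(x\vee y,\max(\mu,\mu'))+L(x\wedge y,\min(\mu,\mu'))\le L(x,\mu)+L(y,\mu').$$
Taking the infimum over $\mu$ and $\mu'$ proves that $f$ is submodular.

A norm ball is a multiple of the convex budget with $\psi(\xi)=\xi^p$ and $\Gamma=1$. For an ordered family, $f_n$ is a nonnegative combination of the functions $x_{[1]}+\dots+x_{[g]}$, which are the support functions of budgeted sets. Both families are therefore submodular.

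## B Proof of Proposition 1

Define
$$g(x)=3x_{[1]}+\sum_{i\ge2}\frac{x_{[i]}}{i(i-1)},\qquad f(x)=\max\big(g(x),\,2x_{[1]}+2x_{[2]}\big).$$
Then $f$ is the support function of a union $Z$ of two ordered families, which is consistent and effective. The profile of $g$ is $\varphi^g(l)=4-1/l$ for $l\ge1$. Hence $Z$ has $\varphi(1)=3$ and $\varphi(l)=4$ for $l\ge2$. This is also the profile of the ordered family with $\omega=(3,1,0,0,\dots)$, which is pseudo-polynomial by Theorem 3.

It remains to prove hardness for $Z$. Profile $\varphi^g$ satisfies Theorem 1(b). Take the instance built in that proof for $g$, put $E=4QR$, and modify it as follows.

- Call an arc *heavy* if the position of its head is a multiple of $k$, and add $E$ to its deviation.
- Shift each window at position $t$ by $2E\lfloor t/k\rfloor$.
- Add a further $E$ to every upper end $\overline b$.

For a subpath from position $i$ to position $j$ with $l$ arcs, of which $z$ are heavy, inequality (2) for $Z$ becomes
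$$\mathrm{out}_i-\mathrm{in}_j\le D+QSl+(2z+1)E-f(\hat r(i,j)).\tag{9}$$

If $z=1$, then $g(\hat r(i,j))=3E+QR\varphi^g(l)$, while the second term defining $f$ is at most $2E+4QR=3E$. So (9) is exactly inequality (6) for $\varphi^g$.

If $z=0$, then $f(\hat r(i,j))\le4QR=E$. If $z\ge2$, then $f(\hat r(i,j))\le4(E+QR)=5E$. In both cases the right-hand side of (9) is at least $D\ge Q$, so (9) holds.

Every subpath with $k$ arcs has $z=1$. The feasible paths are therefore again those with $\mathrm{out}_t\le\mathrm{in}_{t+k}$ for all $t$, and the proof of Lemma 2 applies. All numbers remain polynomial in $Q$, so $Z$-$TWSP$ is strongly $\mathcal{NP}$-hard. $\square$
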